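# Dynamic Games with Heterogeneous State-Dependent Discounting

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies finite dynamic games in which the players' discount factors are different functions of one public Markov chain. We find a separation condition on these functions under which the trade-off between patient players disappears. Suppose also that signals have individual full rank, that some state is always reachable, and that each player's best long-run payoff exceeds her minmax payoff. Then, as the common spectral radius of the discount operators tends to one, the set of equilibrium lifetime payoffs stays within a bounded distance of a rectangle. One equilibrium gives every player her value as sole decision maker, up to an additive constant, even if the game is zero-sum. For repeated games with arbitrary public monitoring, we characterize the limit payoff set under a full-dimension condition.

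**Keywords:** State-dependent discounting; stochastic games; folk theorem

**JEL Classification:** C61, C73

## 1. Introduction

Discount factors that move with the state of the economy are a common modeling device. Krusell and Smith (1998) give each household its own discount factor process in order to match the wealth distribution. Albuquerque et al. (2016) use time preference shocks to explain asset returns. In Christiano et al. (2011) and Hills et al. (2019), such shocks lift the discount factor above one and push the interest rate to its lower bound.

Stachurski and Zhang (2021) supply the optimality theory for a single decision maker in this environment. They show that the role of the discount factor passes to the spectral radius of a discount operator. A patient agent is then one whose spectral radius is close to one. With constant discounting there is only one way to be patient. Once discount factors may exceed one, a whole surface of discount functions has spectral radius one, and different agents can be close to different points on it. What can such agents achieve when they share control of one dynamic program?

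For a common constant discount factor, the answer is the folk theorem. Under suitable conditions, patient players can approximate any feasible and individually rational payoff. See Fudenberg et al. (1994) for repeated games, and Dutta (1995), Fudenberg and Yamamoto (2011) and Hörner et al. (2011) for stochastic games. Feasibility still forces a trade-off between the players.

We find a different answer. States, actions and signals are finite. Each discount function is written as its spectral radius times a *shape*, and shapes are held fixed. Two shapes are *separated* if their geometric mean satisfies the eventual discounting condition of Stachurski and Zhang. When every exogenous state can repeat itself, any two distinct shapes are separated.

Suppose that shapes are pairwise separated, signals have individual full rank, some state is reachable under every stationary profile, and each player's best long-run payoff exceeds her minmax payoff. Let the common spectral radius $\lambda$ tend to one. We show that (i) the set of perfect public equilibrium payoffs stays within a bounded distance of a rectangle, whose $i$-th side runs from player $i$'s minmax value to her value as sole decision maker. These sides have length of order $1/(1-\lambda)$. Hence (ii) one equilibrium gives all players almost their first best, and (iii) in repeated games, the set of average payoffs converges at rate $1-\lambda$. An example shows that separation cannot be dropped and that this rate cannot be improved.

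For repeated games we also allow arbitrary public monitoring, and groups of players who share a discount function. If the groups are separated and a full-dimension condition holds, the limit set is a product with one factor for each group. The case of one group is the characterization of Fudenberg and Levine (1994) for long-run players.

The reason is that a player with state-dependent discounting acts like a player with constant discounting and distorted beliefs. The change of measure is the one in Hansen and Scheinkman (2009). Separated players draw almost all of their lifetime value from disjoint sets of exogenous paths, so each can be put in charge on her own set. The difficulty is to keep the others obedient at bounded total cost. We do so with bets on who will be in charge next, settled in continuation values. That different beliefs create gains from betting is an old idea, and the use of continuation values follows Abreu et al. (1990).

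The closest results concern unequal constant discount factors. Lehrer and Pauzner (1999) show that players can then trade payoffs over time, although zero-sum games still yield only their value. Chen and Takahashi (2012) treat many players. Sugaya (2015) characterizes the limit set under public monitoring and proves a folk theorem under individual and pairwise full rank. Dasgupta and Ghosh (2022) show that every interior point of the rectangle spanned by the stage payoffs is feasible for some discount factors, but equilibrium requires a further condition. Our rectangle consists of equilibrium payoffs, arises with equal spectral radii, and needs no pairwise rank condition. Our rate $1-\lambda$ compares with the tight worst-case rates of Hörner and Takahashi (2016) for a common constant factor $\delta$. These are $(1-\delta)^{1/2}$ under perfect monitoring and $(1-\delta)^{1/4}$ under imperfect monitoring.

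In technique, the nearest paper is Fudenberg and Yamamoto (2010), where payoffs under statistically distinguishable models can be chosen independently. Their players must be obedient under every model, so payoffs under each model remain ordinary equilibrium payoffs. Here each player needs to be obedient only under her own. Among other related papers, Dal Bó (2007) studies collusion with a common random discount factor, Bahmani et al. (2026) study a planner who serves agents with different constant factors, and Peng et al. (2026) extend the single-agent theory to action-dependent discounting.

Section 2 gives the model and the main theorem, and Section 3 applies it. Section 4 examines separation. Section 5 treats general monitoring and Section 6 concludes.

## 2. A Dynamic Game

Below, $\|\cdot\|$ is the supremum norm, $|\cdot|$ is the Euclidean norm and $r(\cdot)$ is the spectral radius. Distance between sets is Hausdorff distance. Empty products equal one.

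### 2.1. Framework

The state is $s=(x,z)$ in the finite set $\mathsf S=\mathsf X\times\mathsf Z$. There are $m\ge2$ players. At date $t$ they observe $S_t=(X_t,Z_t)$, and each player $i$ picks an action from a finite set $\mathsf A_i(S_t)$. The action profile $A_t$ gives her the expected reward $u_i(S_t,A_t)$.

A public signal $Y_t$ is then drawn from a distribution $q(\cdot\mid S_t,A_t)$ on a finite set $\mathsf Y$. It includes the next endogenous state, so we write $X_{t+1}=\chi(Y_t)$. The exogenous state $Z_{t+1}$ is drawn from $Q(Z_t,\cdot)$, independently of actions and signals. The stochastic matrix $Q$ is irreducible. Mixed profiles $\alpha$ are independent across players, and $u_i$ and $q$ extend to them by taking expectations.

Player $i$ has a discount function $\beta_i\colon\mathsf Z\to(0,\infty)$ and lifetime payoff
$$
\mathbb E\sum_{t\ge0}\ \prod_{k=0}^{t-1}\beta_i(Z_k)\,u_i(S_t,A_t). \tag{1}
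$$
The *discount operator* of a function $\beta$ is the matrix $L_\beta(z,z')=\beta(z)Q(z,z')$. Stachurski and Zhang call $(\beta,Q)$ *eventually discounting* if $\max_z\mathbb E_z\prod_{t<n}\beta(Z_t)<1$ for some $n$. By their Proposition 4.1, this holds exactly when $r(L_\beta)<1$. We assume it for every player and write
$$
\beta_i=\lambda_i b_i,\qquad \lambda_i:=r(L_{\beta_i})\in(0,1).
$$
The function $b_i$ is player $i$'s *shape*, and $r(L_{b_i})=1$. Her horizon is $\tau_i:=1/(1-\lambda_i)$, and $\tau:=\max_i\tau_i$. A *constant* may depend on the game, on $Q$ and on the shapes, but not on $\lambda_1,\dots,\lambda_m$.

### 2.2. Values and Equilibrium

A public strategy conditions only on states and past signals. An *equilibrium* means a perfect public equilibrium: a profile of public strategies that is a Nash equilibrium after every public history. Let $E(s)\subset\mathbb R^m$ be the set of equilibrium payoffs (1) from the initial state $s$.

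Player $i$'s continuation aggregator is
$$
H_i(s,\alpha,v)=u_i(s,\alpha)+\beta_i(z)\sum_{y,z'}q(y\mid s,\alpha)\,Q(z,z')\,v(\chi(y),z').
$$
Her *first-best value* $v_i^+$ and *minmax value* $v_i^-$ solve
$$
v_i^+(s)=\max_a H_i(s,a,v_i^+),\qquad
v_i^-(s)=\min_{\alpha_{-i}}\max_{a_i}H_i\big(s,(a_i,\alpha_{-i}),v_i^-\big). \tag{2}
$$
Each equation has a unique solution, since its right side is a contraction of modulus $\lambda_i$ in the supremum norm weighted by the Perron vector of $L_{b_i}$. The first is the Bellman equation of the dynamic program in which $i$ chooses all actions. Set
$$
\mathcal R(s):=\prod_{i=1}^m\,[v_i^-(s),\,v_i^+(s)].
$$

### 2.3. Assumptions

Two shapes $b$ and $b'$ are *separated* if $(\sqrt{bb'},Q)$ is eventually discounting.

**Assumption 2.1** (Separation). The shapes of any two players are separated.

**Example 2.1.** If $Q(z,z)>0$ for all $z$, Assumption 2.1 says only that no two discount functions are proportional (Proposition 4.1). With two players, it is enough that one has a constant discount factor and the other does not.

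**Example 2.2.** Let $Z_t$ consist of $m$ independent copies of an irreducible chain with positive diagonal. Let each player's discount factor be the same nonconstant function of her own copy. The players' time preferences are ex ante identical, and Assumption 2.1 holds by Example 2.1.

**Assumption 2.2** (Individual full rank). For every $i$, $s$ and $\alpha_{-i}$, the vectors $q(\cdot\mid s,a_i,\alpha_{-i})$, $a_i\in\mathsf A_i(s)$, are linearly independent.

Assumption 2.2 holds when actions are observed. It does not require that signals distinguish one player's deviations from another's.

### 2.4. Equilibrium Results

The main theorem involves two numbers for each player:
$$
G_i:=\min_s\,\{v_i^+(s)-v_i^-(s)\},\qquad
M_i:=1+\max_{\pm}\max_{x,x',z}|v_i^\pm(x,z)-v_i^\pm(x',z)|.
$$
The first measures what she has at stake. The second measures how much the endogenous state matters to her.

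**Theorem 2.1.** *The following statements are true.*

*(a) $E(s)\subset\mathcal R(s)$ for every $s$.*

*(b) Under Assumptions 2.1 and 2.2 there is a constant $C$ with the following property. If*
$$
G_i\ge CM_i(1+\log\tau)\quad\text{for all } i, \tag{3}
$$
*then, for every $s$,*
$$
\prod_{i=1}^m\,[\,v_i^-(s)+CM_i,\ v_i^+(s)-CM_i\,]\subset E(s). \tag{4}
$$

Thus $2m$ single-player Bellman equations determine the equilibrium set, up to the margins $CM_i$. The next result gives conditions under which these margins are negligible. Call the game *recurrent* if some state can be reached from every state under every pure stationary profile.

**Corollary 2.2.** *Let Assumptions 2.1 and 2.2 hold and let $\lambda_1=\dots=\lambda_m=\lambda\uparrow1$. Suppose that $\liminf(1-\lambda)G_i>0$ for all $i$.*

*(a) If the game is recurrent, the distance between $E(s)$ and $\mathcal R(s)$ is $O(1)$.*

*(b) If only $(1-\lambda)M_i\to0$ for all $i$, this distance is $o(\tau)$.*

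The hypothesis in (b) says that long-run first-best and minmax payoffs do not depend on the initial endogenous state. It is of the kind used by Dutta (1995).

Proofs are in the appendix. Appendix A.5 shows that the margins in (4) cannot be removed, that separation cannot be dropped, and that the logarithm in (3) cannot be replaced by a function of smaller order.

## 3. Applications

### 3.1. Sharing an Indivisible Good

We start with an allocation problem that leaves incentives aside. Let $Z_0,Z_1,\dots$ be independent and uniform on $\{-1,1\}$. Let $\beta_1(z)=\lambda(1+\theta z)$ and $\beta_2(z)=\lambda(1-\theta z)$, where $0<\theta<1$. A good pays one unit per period to its holder, so sole ownership is worth $\tau$ to either agent.

At each date, give the good to the agent with the larger cumulative discount factor, breaking ties by a coin toss. The two shortfalls from sole ownership sum to
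$$
\sum_{t\ge0}\mathbb E\min_{i}\prod_{k<t}\beta_i(Z_k)\ \le\ \sum_{t\ge0}(1-\theta^2)^{t/2}\ \le\ \frac2{\theta^2},
$$
because a minimum is at most a geometric mean. The bound does not depend on $\lambda$.

The shares can be computed exactly. Under agent 1's discount weights, $W_t=\sum_{k<t}Z_k$ is a random walk with drift $\theta$. The mean of its sign rises at date $t$ by $\theta$ times the probability that $W_t=0$. The generating function of that probability is $(1-\lambda^2(1-\theta^2))^{-1/2}$. Hence each agent obtains the fraction
$$
\frac12+\frac{\lambda\theta}{2\sqrt{1-\lambda^2(1-\theta^2)}}
$$
of the value of sole ownership. The calibrations reviewed by Stachurski and Zhang include a discount factor of $1.02$ and a spectral radius of $0.9996$. At $\theta=0.02$ and $\lambda=0.9996$, each agent obtains 79 percent.

### 3.2. Repeated Games

The game is *repeated* if $\mathsf X$ is a singleton and action sets, rewards and signal distributions do not depend on $z$. Let
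$$
N_i(z):=\mathbb E_z\sum_{t\ge0}\prod_{k<t}\beta_i(Z_k),
$$
which is of order $\tau_i$. Dividing lifetime payoffs by $N_i(z)$ gives the set $\bar E(z)$ of *average* equilibrium payoffs.

Let $u_i^+$ be player $i$'s highest stage payoff and $u_i^-$ her mixed minmax payoff. Then $v_i^\pm=u_i^\pm N_i$ and $M_i=1$. Suppose that Assumptions 2.1 and 2.2 hold, the spectral radii equal $\lambda$, and $u_i^-<u_i^+$ for all $i$. By Corollary 2.2,
$$
\operatorname{dist}\Big(\bar E(z),\ \prod_i[u_i^-,u_i^+]\Big)=O(1-\lambda). \tag{5}
$$

**Example 3.1.** In matching pennies with observed actions and payoffs $\pm1$, constant discounting yields only $(0,0)$. With separated shapes the limit set is $[0,1]^2$. Both players can do almost as well as if they won every round.

**Example 3.2.** Two partners either work or shirk. Working costs the worker $1$ and gives her partner $2$ in expectation. The signal is high with probability equal to one third of the number who work, and low otherwise. This version of the partnership of Radner et al. (1986) is taken from Fudenberg et al. (1994). With a common discount function, average equilibrium payoffs sum to at most $1$ (see Section 5), so even $(1,1)$ is out of reach. But Assumption 2.2 holds, and with separated shapes the limit set is $[0,2]^2$.

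## 4. The Separation Condition

### 4.1. Connection to Beliefs

Let $e_i$ be the positive solution of $L_{b_i}e_i=e_i$ with $\min e_i=1$, and let $\bar e:=\max_i\|e_i\|$. Then
$$
P_i(z,z'):=\frac{b_i(z)Q(z,z')e_i(z')}{e_i(z)}
$$
is a stochastic matrix with the same zeros as $Q$. Write $\mathbb P^i$ and $\mathbb E^i$ for probabilities and expectations when $P_i$ replaces $Q$. Multiplying transition probabilities along a path from $Z_0=z$ gives
$$
\mathbb E\Big[\varphi\prod_{k<t}b_i(Z_k)\Big]=e_i(z)\,\mathbb E^i\Big[\frac{\varphi}{e_i(Z_t)}\Big] \tag{6}
$$
for any function $\varphi$ of play through date $t$. So player $i$ behaves as if she had the constant discount factor $\lambda_i$, the reward $u_i/e_i$ and the belief $P_i$. In particular, $\tau_i/\bar e\le N_i\le\bar e\tau_i$.

### 4.2. Tests for Separation

A *cycle* is a path $z_0,\dots,z_n=z_0$ with positive probability under $Q$.

**Proposition 4.1.** *The following are equivalent:*

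*(a) $b_i$ and $b_j$ are separated;*

*(b) $P_i\ne P_j$;*

*(c) $\prod_{t<n}b_i(z_t)\ne\prod_{t<n}b_j(z_t)$ for some cycle.*

*If $Q(z,z)>0$ for all $z$, they are also equivalent to $b_i\ne b_j$.*

This is the strict case of Kingman's (1961) log-convexity of the spectral radius. A short proof is included for completeness.

### 4.3. Discount Factors above One

By irreducibility, the only shape that never exceeds one is $b\equiv1$. Under Assumption 2.1, therefore, all sufficiently patient players except possibly one have a discount factor above one in some state. The limit studied here cannot be taken in a theory that bounds discount factors by one.

Two cautions apply. The constant $C$ depends on the shapes and need not stay bounded as they approach each other. Also, the results concern expected discounted payoffs. The paths that matter to player $i$ are typical under $P_i$ and may be rare under $Q$, so she need not do well along a typical path.

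## 5. General Monitoring and Shared Discount Functions

We now drop Assumption 2.2 and weaken Assumption 2.1, restricting attention to repeated games.

**Assumption 5.1.** The players are partitioned into groups. Members of group $J$ share the discount function $\lambda_Jb_J$, and the shapes of different groups are separated.

If $Q$ has positive diagonal and all spectral radii are equal, every profile of discount functions satisfies this assumption.

A *scheme* is a mixed profile $\alpha$ together with transfers $\xi\colon\mathsf Y\to\mathbb R^m$ such that $\alpha$ is a Nash equilibrium of the one-shot game with payoffs $u(a)+\sum_yq(y\mid a)\xi(y)$. Let $k\in\mathbb R^m$ be the payoff of that equilibrium. A subscript $J$ selects the coordinates of group $J$. For nonzero $\nu\in\mathbb R^J$, define
$$
\kappa_J(\nu):=\sup\{\nu\cdot k_J:\ (\alpha,\xi)\text{ is a scheme and }\nu\cdot\xi_J(y)\le0\text{ for all }y\},
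$$
$$
\mathcal V_J:=\{w\in\mathbb R^J:\ \nu\cdot w\le\kappa_J(\nu)\text{ for all }\nu\ne0\}.
$$
The number $\kappa_J(\nu)$ is the score of Fudenberg and Levine (1994) in a direction that ignores all other groups. Since $\kappa_J(\nu)\le\max_a\nu\cdot u_J(a)$, the convex set $\mathcal V_J$ is compact.

**Theorem 5.1.** *In a repeated game satisfying Assumption 5.1, $\bar E(z)\subset\prod_J\mathcal V_J$ for every $z$. If each $\mathcal V_J$ has nonempty interior, then $\bar E(z)$ converges to $\prod_J\mathcal V_J$ as $\min_J\lambda_J\to1$.*

The spectral radii may approach one at unrelated speeds. Of the Fudenberg–Levine constraints, those within a group survive and those across groups disappear.

To illustrate, put both partners of Example 3.2 in one group and take $\nu=(1,1)$. A partner works only if her transfer falls by at least $3$ after a low signal. If both work with positive probability, the score is at most $2-6\cdot\frac13=0$. Otherwise total reward is at most $1$. This gives the bound stated there.

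## 6. Conclusion

For one decision maker, the spectral radius of the discount operator can stand in for the discount factor. For several, the shapes matter too. Under the conditions of Corollary 2.2, separated shapes turn the equilibrium set of patient players into an approximate rectangle, whose sides solve single-player Bellman equations.

We have assumed that discount shocks are public and finitely valued. Theorem 2.1 is also silent when irreversible decisions make $M_i$ comparable to $G_i$. These cases remain open, as does the limit in which the shapes merge while the players become patient.

## Appendix A. Remaining Proofs

### A.1. Preliminaries

The first lemma is the usual verification argument (cf. Abreu et al., 1990).

**Lemma A.1.** *Assign to each public history $h$, with current state $s=(x,z)$, a mixed profile $\alpha(h)$ and a vector $w(h)$. Suppose that $w$ is bounded and that, for all $h$, $i$ and $a_i$,*
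$$
w_i(h)\ge u_i(s,a_i,\alpha_{-i}(h))+\beta_i(z)\sum_{y,z'}q(y\mid s,a_i,\alpha_{-i}(h))\,Q(z,z')\,w_i(h,y,z'),
$$
*with equality on the support of $\alpha_i(h)$. Then $\alpha$ is an equilibrium with continuation payoffs $w$.*

*Proof.* Iterate the inequality $n$ times along any strategy of player $i$. By (6), the remainder is at most $\bar e\lambda_i^n\|w_i\|$ in absolute value. Hence no strategy earns more than $w_i(h)$, and $\alpha_i$ earns exactly this amount. ∎

The *leader* of a block of $n$ periods is the lowest-numbered player who maximizes $D_j:=\prod_{t<n}b_j(Z_t)$, with time counted from the start of the block.

**Lemma A.2.** *Under Assumption 2.1 there are constants $K\ge1$ and $\rho\in(0,1)$ such that, for all $i$, $n$ and initial states,*
$$
\mathbb P^i\{i\text{ is not the leader}\}\le\varepsilon_n:=K\rho^n.
$$

*Proof.* This is a Chernoff bound. For $j\ne i$, (6) gives
$$
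\mathbb P^i\{D_j\ge D_i\}\le\bar e\,\mathbb E\big[D_i\mathbf 1\{D_j\ge D_i\}\big]\le\bar e\,\mathbb E\sqrt{D_iD_j}=\bar e\,\big(L^n_{\sqrt{b_ib_j}}\mathbf 1\big)(z).
$$
The last matrix is the $n$-th power of one with spectral radius below one. Sum over $j$. ∎

### A.2. Proofs for Section 2

A hat on a reward, value or aggregator of player $i$ denotes division by $e_i$ at the current exogenous state. Thus
$$
\hat H_i(s,\alpha,v)=\hat u_i(s,\alpha)+\lambda_i\sum_{y,z'}q(y\mid s,\alpha)P_i(z,z')\,\hat v(\chi(y),z'). \tag{7}
$$
Choose profiles $\alpha^{i,+}(s)$ and $\alpha^{i,-}(s)$ that attain (2). For either sign $\sigma$ and every $a_i$,
$$
H_i\big(s,(a_i,\alpha^{i,\sigma}_{-i}(s)),v_i^\sigma\big)\le v_i^\sigma(s), \tag{8}
$$
with equality at the action prescribed for $i$. In particular, $v_i^\sigma$ is her payoff from the stationary profile $\alpha^{i,\sigma}$, and $\|\hat v_i^\sigma\|\le\|u_i\|\tau_i$.

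**Lemma A.3.** *Under Assumption 2.2 there is a constant $C_1$ such that, with $\mu_i:=C_1M_i$, the following hold for $v\in\{v_i^+,v_i^-\}$.*

*(a) $|\hat v(s)-\hat v(s')|\le\mu_i/2$ for all $s,s'$.*

*(b) For all $s$ and $\alpha_{-i}$ there is a function $\gamma\colon\mathsf Y\to[-\mu_i,\mu_i]$ with*
$$
\hat H_i\big(s,(a_i,\alpha_{-i}),v\big)+\sum_yq(y\mid s,a_i,\alpha_{-i})\gamma(y)=\hat v(s)\quad\text{for all }a_i.
$$

*Proof.* For (a), fix $x_0$ and let $\phi(z):=\hat v(x_0,z)$, so that $|\hat v(x,z)-\phi(z)|\le M_i$. By (7), $\|\phi-\lambda_iP_i\phi\|\le\|u_i\|+M_i$. Since $(1-\lambda_i)\|\phi\|\le\|u_i\|$, we get $\|\phi-P_i\phi\|\le2\|u_i\|+M_i$. The kernel of $I-P_i$ consists of the constant functions, because $P_i$ is irreducible. Hence $\max\phi-\min\phi$ is at most a constant times $M_i$, which gives (a).

For (b), note that $v(s)=H_i(s,\alpha',v)$ for some profile $\alpha'$. So $|v(s)-H_i(s,\alpha,v)|\le2\|u_i\|+\|b_i\|M_i$ for every $\alpha$. The required $\gamma$ solves a linear system whose right side obeys this bound and whose matrix $\Pi$ has full row rank. The right inverse $\Pi^\top(\Pi\Pi^\top)^{-1}$ is continuous in $\alpha_{-i}$, and is therefore bounded by compactness. ∎

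*Proof of Theorem 2.1.* For (a), iterate $H_i(s,a,v_i^+)\le v_i^+(s)$ along any profile to obtain the upper bound. Against public strategies, player $i$ can choose at each history an action with $H_i(s,(a_i,\alpha_{-i}),v_i^-)\ge v_i^-(s)$. Iterating shows that she can secure $v_i^-$. We prove (b) in four steps.

*Step 1: Constants.* Let $T$ be the least positive integer with $\varepsilon_T\le1/\tau$. Then $T$ is at most a constant times $1+\log\tau$. Define the decreasing sequence of constants
$$
\eta_n:=1+\sum_{l\ge n}(l+1)\varepsilon_l,
$$
and let $g_i:=\hat v_i^+-\hat v_i^-$. We have $G_i/\bar e\le g_i\le2\|u_i\|\tau_i$ and $M_i\ge1$. So we can choose $C\ge\bar eC_1(\eta_1+1)$ large enough that (3) implies
$$
g_i\ge4(\eta_1+5T)\mu_i\quad\text{and}\quad\tau_i\ge3T\qquad\text{for all }i. \tag{9}
$$
The second inequality gives $\lambda_i^{-T}\le3/2$.

*Step 2: Strategies.* Divide time into blocks of lengths $1,2,\dots,T,T,T,\dots$. Each block has a *controller*. Player 1 controls the first block, and the leader of each block controls the next.

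Consider a block of length $n$ with controller $o$, and count time from its start. The next block has length $n':=\min\{n+1,T\}$ and controller $o'$. Player $i$ enters the block with a promised payoff $w_{i,0}$. We will maintain the condition
$$
\min\{\hat v_i^+(S_0)-\hat w_{i,0},\ \hat w_{i,0}-\hat v_i^-(S_0)\}\ \ge\ \mu_i\big(\eta_n+n\mathbf 1\{i\ne o\}\big) \tag{10}
$$
for all $i$ at the start of every block. Any vector in the rectangle in (4) satisfies (10) for the first block. Take it as the initial promise.

Let $R_{i,0}$ be the minimum in (10), and let $\sigma_i\in\{+1,-1\}$ be the sign of an endpoint that attains it. The signs stay fixed during the block. At each date of the block, the players use the profile $\alpha^{o,\sigma_o}(S_t)$.

Put $\gamma_{o,t}:=0$. For $i\ne o$, let $\gamma_{i,t}$ be the function in Lemma A.3(b) for $v_i^{\sigma_i}$, the current state and the prescribed profile. Let
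$$
p_{i,t}:=\mathbb P^i\{o'\ne i\mid Z_0,\dots,Z_t\}.
$$
This is a martingale under $\mathbb P^i$ whatever the players do, and $p_{i,n}=\mathbf 1\{o'\ne i\}$. For $0\le t<n$, update the promises by
$$
R_{i,t+1}=\frac{R_{i,t}-\sigma_i\gamma_{i,t}(Y_t)}{\lambda_i}+\lambda_i^{\,n-t-1}\,n'\mu_i\,(p_{i,t+1}-p_{i,t}), \tag{11}
$$
$$
\hat w_{i,t+1}=\hat v_i^{\sigma_i}(S_{t+1})-\sigma_iR_{i,t+1}.
$$
The last term of (11) is a bet on who controls the next block. The promise $w_{i,n}$ is carried into that block.

*Step 3: Condition (10) is preserved.* Fix $i$, drop the subscript, and consider any sequence of signals. Multiplying (11) by $\lambda^{t+1}$ and summing gives
$$
R_n=\lambda^{-n}\Big(R_0-\sigma\sum_{t<n}\lambda^t\gamma_t(Y_t)\Big)+n'\mu\big(\mathbf 1\{o'\ne i\}-p_0\big). \tag{12}
$$
The sum is zero if $i=o$, and at most $n\mu$ in absolute value otherwise. By (10), the first bracket is at least $\mu\eta_n$ in both cases. Lemma A.2 gives $p_0\le\varepsilon_n$. Hence
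$$
R_n\ge\mu\big(\lambda^{-n}\eta_n-n'\varepsilon_n+n'\mathbf 1\{o'\ne i\}\big).
$$
We claim that $\lambda^{-n}\eta_n-n'\varepsilon_n\ge\eta_{n'}$. If $n<T$, this follows from $\eta_n-(n+1)\varepsilon_n=\eta_{n+1}$. If $n=T$, it follows from
$$
(\lambda^{-T}-1)\eta_T\ge T(1-\lambda)\ge T\varepsilon_T.
$$
So the new promise is far enough from the endpoint with sign $\sigma$.

Its signed distance from the other endpoint is $g(S_n)-R_n$. Since $R_0\le g(S_0)/2$ and $\lambda^{-n}\le3/2$, (12) gives $R_n\le\frac34g(S_0)+\frac52T\mu$. Lemma A.3(a) gives $g(S_n)\ge g(S_0)-\mu$. By (9),
$$
g(S_n)-R_n\ge\tfrac14g(S_0)-\tfrac72T\mu\ge(\eta_1+T)\mu\ge(\eta_{n'}+n')\mu.
$$
Thus (10) holds for the next block. Promises are therefore bounded at the start of blocks. They are bounded at all dates because no block is longer than $T$.

*Step 4: Incentives.* Suppose that player $i$ chooses $a_i$ at date $t$ while the others follow the prescribed profile $\alpha$. The bet has mean zero under $P_i$. By (7) and (11), the quantity $\hat u_i+\lambda_i\mathbb E^i_t\hat w_{i,t+1}$ equals
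$$
\hat H_i\big(S_t,(a_i,\alpha_{-i}),v_i^{\sigma_i}\big)+\sum_yq(y\mid S_t,a_i,\alpha_{-i})\gamma_{i,t}(y)-\sigma_iR_{i,t}.
$$
For $i\ne o$, this equals $\hat w_{i,t}$ for every $a_i$, by Lemma A.3(b). For $i=o$, it is at most $\hat w_{i,t}$ by (8), with equality at the prescribed action. Multiply by $e_i(Z_t)$ and apply Lemma A.1. ∎

*Proof of Corollary 2.2.* For (a), let $s^*$ be reachable from every state under every pure stationary profile. A mixed stationary profile puts probability at least $1/\max_s\prod_j|\mathsf A_j(s)|$ on some pure profile in each state. Under $\mathbb P^i$ it therefore reaches $s^*$ within $|\mathsf S|$ steps with probability bounded below by a positive constant. So the expected hitting time is at most a constant $C_2$. Stopping the profile $\alpha^{i,\pm}$ at this time gives
$$
|\hat v_i^\pm(s)-\hat v_i^\pm(s^*)|\le C_2\big(\|u_i\|+(1-\lambda)\|\hat v_i^\pm\|\big)\le2C_2\|u_i\|.
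$$
Hence $M_i=O(1)$, condition (3) holds for $\lambda$ near one, and Theorem 2.1 applies.

For (b), equations (2) and the Tarski–Seidenberg theorem show that $(1-\lambda)M_i$ is a semialgebraic function of $\lambda$. Such a function has an expansion in fractional powers of $1-\lambda$ near one (cf. Bewley and Kohlberg, 1976). As it tends to zero, $M_i=O(\tau^{1-\epsilon})$ for some $\epsilon>0$. Again (3) holds for $\lambda$ near one, and the margins in (4) are $o(\tau)$. ∎

### A.3. Proofs for Section 4

*Proof of Proposition 4.1.* The matrix with entries $\sqrt{P_i(z,z')P_j(z,z')}$ is irreducible and diagonally similar to $L_{\sqrt{b_ib_j}}$. By the Cauchy–Schwarz inequality, each of its rows sums to at most one, with equality exactly when the corresponding rows of $P_i$ and $P_j$ agree. An irreducible substochastic matrix has spectral radius below one exactly when some row sum is below one. So (a) and (b) are equivalent.

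Along a cycle, the product of the entries of $P_i$ equals that of the entries of $Q$ times $\prod_tb_i(z_t)$. Hence (c) implies (b). If (c) fails, corresponding powers of $L_{\sqrt{b_ib_j}}$ and $L_{b_i}$ have the same trace. These matrices then have the same eigenvalues, so (a) fails. The last claim follows by considering cycles of length one. ∎

### A.4. Proofs for Section 5

Write $N_J$ for the common value of $N_i$ in group $J$. Since $N_J=\mathbf 1+L_{\beta_J}N_J$, the matrix
$$
\tilde P_J(z,z'):=\frac{\beta_J(z)Q(z,z')N_J(z')}{N_J(z)-1}
$$
is stochastic. If $w'(y,z')$ denotes average continuation payoffs, the lifetime payoffs of group $J$ under a profile $\alpha$ are
$$
u_J(\alpha)+(N_J(z)-1)\sum_{y,z'}q(y\mid\alpha)\tilde P_J(z,z')\,w_J'(y,z'). \tag{13}
$$
By (6) and the ergodic theorem, $(1-\lambda_J)N_J$ converges to a positive multiple of $e_J$ as $\lambda_J\to1$. Hence $\tilde P_J\to P_J$. Moreover, for $\lambda_J$ near one,
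$$
\frac{1-\lambda_J}{\bar e}\le\frac1{N_J(z)-1}\le2\bar e(1-\lambda_J). \tag{14}
$$

*Proof of Theorem 5.1.* The inclusion adapts the argument of Fudenberg and Levine (1994). Fix $J$ and $\nu\ne0$. Let $\omega$ be the supremum of $\nu\cdot w_J$ over all average equilibrium payoffs $w$ and all initial states. Choose $w^*\in\mathbb R^J$ with $\nu\cdot w^*=\omega$.

Take an equilibrium from $z$ with average payoff $w$, first profile $\alpha$ and average continuation payoffs $w'$. Set
$$
\xi_J(y):=(N_J(z)-1)\Big(\sum_{z'}\tilde P_J(z,z')w'_J(y,z')-w^*\Big),
$$
and give every other player her expected discounted continuation payoff as a transfer. By (13), this is a scheme with $\nu\cdot\xi_J\le0$ and $k_J=N_J(z)w_J-(N_J(z)-1)w^*$. Therefore
$$
\kappa_J(\nu)\ge\omega-N_J(z)(\omega-\nu\cdot w_J).
$$
Letting $\nu\cdot w_J\to\omega$ gives $\omega\le\kappa_J(\nu)$.

For convergence, fix nonempty compact convex sets $W_J$ in the interior of $\mathcal V_J$. It suffices to show that $\prod_JW_J\subset\bar E(z)$ when all $\lambda_J$ are near one. Let $d_J$ denote Euclidean distance to $W_J$. Choose $\delta>0$ such that $\{d_J\le3\delta\}\subset\mathcal V_J$ for all $J$.

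*Step 1: Schemes.* For each unit vector $\nu\in\mathbb R^J$ we have $\kappa_J(\nu)\ge\max_{w\in W_J}\nu\cdot w+3\delta$. So some scheme satisfies
$$
\nu\cdot(w-k_J+\xi_J(y))<-\delta\quad\text{for all }y\text{ and all }w\text{ with }d_J(w)\le\delta. \tag{15}
$$
The same scheme works for nearby $\nu$. By compactness, finitely many schemes serve all groups and directions. Let $\mu\ge\delta$ bound $|w-k_J+\xi_J(y)|$ over all these schemes, all $J$, all $y$ and all $w$ with $d_J(w)\le\delta$.

Put $\zeta:=\delta/(6\bar e^2\mu)$, so that $\zeta\le1/6$. Apply Lemma A.2 to the groups and fix $T$ with $\varepsilon_T<\zeta/2$. Set $B_J:=6\bar e\mu T(1-\lambda_J)$.

*Step 2: Strategies.* Use blocks of length $T$. An arbitrary group controls the first, and the leading group of each block controls the next. Write $o$ and $o'$ for the current and next controllers. At the start of each block, the average promises will satisfy
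$$
d_J(w_{J,0})\le\delta-B_J\mathbf 1\{J\ne o\}. \tag{16}
$$
Points of $\prod_JW_J$ satisfy this when all $\lambda_J$ are near one.

Let $\nu_J$ be the unit vector pointing to $w_{J,0}$ from its projection on $W_J$, or any unit vector if $w_{J,0}\in W_J$. Throughout the block, play the profile of a scheme in the finite family that satisfies (15) for group $o$ and direction $\nu_o$. Let $p_{J,t}$ be the conditional probability under $\tilde P_J$ that $o'\ne J$. For every group, set
$$
w_{J,t+1}=w_{J,t}+\frac{w_{J,t}-k_J+\xi_J(Y_t)}{N_J(Z_t)-1}-B_J\,(p_{J,t+1}-p_{J,t})\,\nu_J.
$$
By (13), a member $i$ of $J$ who chooses $a_i$ obtains
$$
N_J(Z_t)w_{i,t}+\Big[u_i(a_i,\alpha_{-i})+\sum_yq(y\mid a_i,\alpha_{-i})\xi_i(y)-k_i\Big].
$$
The bracket is nonpositive, and is zero on the support of $\alpha_i$. By Lemma A.1, it remains to show that (16) is preserved, since promises are then bounded.

*Step 3: Condition (16) is preserved.* Fix $J$ and drop the subscript. As $T$ is fixed, $w_t-w_0=O(1-\lambda)$ within the block, uniformly over histories. If $d(w_0)\le\delta/2$, then (16) holds in the next block for $\lambda$ near one.

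Otherwise, comparison with the projection of $w_0$ gives
$$
d(w_0+\Delta)\le\sqrt{d(w_0)^2+2d(w_0)\,\nu\cdot\Delta+|\Delta|^2}\le d(w_0)+\nu\cdot\Delta+|\Delta|^2/\delta.
$$
Taking $\Delta=w_T-w_0$, we obtain
$$
d(w_T)\le d(w_0)+\sum_{t<T}\frac{\nu\cdot(w_0-k+\xi(Y_t))}{N(Z_t)-1}+Bp_0-B\mathbf 1\{o'\ne J\}+O((1-\lambda)^2).
$$
If $J=o$, the sum is at most $-\zeta B$ by (14) and (15). If $J\ne o$, it is at most $B/3$, while $d(w_0)\le\delta-B$. In both cases the first two terms total at most $\delta-\zeta B$.

Since $\tilde P\to P$, we have $p_0\le\zeta/2$ for $\lambda$ near one. The remaining slack $\zeta B/2$ is proportional to $1-\lambda$ and absorbs the error term. This proves (16) for the next block. The argument for each group uses only its own $\lambda_J$, so relative speeds do not matter. ∎

### A.5. Necessity

Consider the partnership of Example 3.2. For an equilibrium payoff $w$, let $\ell_i:=v_i^+-w_i$ be partner $i$'s shortfall from her first best. By (6),
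$$
\ell_i\ge\frac1{\bar e}\,\mathbb E^i\sum_{t\ge0}\lambda_i^t\,(2-u_i(A_t)). \tag{17}
$$

**Proposition A.4.** *Every equilibrium of the partnership has the following properties.*

*(a) $\ell_1+\ell_2\ge2$.*

*(b) If the shapes are not separated and $\lambda_1=\lambda_2$, then $\ell_1+\ell_2\ge2\tau/\bar e$.*

*(c) There is a constant $c>0$ such that $\ell_2\ge\sqrt{\tau_2}$ whenever $\tau_1\le c\log\tau_2$ and $\tau_2$ is sufficiently large.*

*Proof.* The terms $2-u_1$ and $2-u_2$ are nonnegative and sum to at least $2$. Date zero alone gives (a). Part (b) follows from (17), because $P_1=P_2$ by Proposition 4.1.

For (c), let $a^*$ be the profile in which only partner 1 works. Let $n:=\lceil\tau_1\log(6\bar e)\rceil$, so that $\lambda_1^n\le1/(6\bar e)$. After any public history, let $\mathcal A$ be the event that a profile other than $a^*$ is played in the next $n$ periods. Partner 1 can secure zero, earns $-1$ at $a^*$, and never earns more than $2$. Her continuation payoff $w_1$ therefore satisfies
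$$
0\le\frac{\hat w_1}{\tau_1}\le-\frac{1-\lambda_1^n}{\bar e}+3\,\mathbb P^1(\mathcal A)+2\lambda_1^n.
$$
Hence $\mathbb P^1(\mathcal A)\ge1/(6\bar e)$. If $p$ is the least positive entry of $P_2$, then $\mathbb P^2(\mathcal A)\ge p^n/(6\bar e)$.

Away from $a^*$ we have $2-u_2\ge1$. Applying (17) to consecutive stretches of $n$ periods gives
$$
\ell_2\ge\frac{p^n}{6\bar e^2}\sum_{l\ge1}\lambda_2^{ln}\ge\frac{p^n\lambda_2^n\tau_2}{6\bar e^2n}.
$$
For $c$ small enough, $\tau_1\le c\log\tau_2$ implies $p^n\ge p\,\tau_2^{-1/4}$. Also $n=O(\log\tau_2)$, so $\lambda_2^n\to1$. The claim follows. ∎

Part (a) shows that the rate in (5) is exact for this game. Part (b) shows that the rectangle is not approached without separation. In part (c), take $\tau_1=c\log\tau_2$. Since $M_i=1$ and $G_i\ge2\tau_i/\bar e$, condition (3) then holds with a smaller positive constant, while (4) fails for every fixed $C$ once $\tau_2$ is large. So (3) is sharp up to its constant.

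## References

Abreu, D., D. Pearce, and E. Stacchetti (1990): "Toward a theory of discounted repeated games with imperfect monitoring," *Econometrica*, 58, 1041–1063.

Albuquerque, R., M. Eichenbaum, V. X. Luo, and S. Rebelo (2016): "Valuation risk and asset pricing," *Journal of Finance*, 71, 2861–2904.

Bahmani, S., S. Paul, S. Schewe, S. Tasdighi Kalat, and A. Trivedi (2026): "Social welfare under heterogeneous time preferences," arXiv:2605.12251.

Bewley, T., and E. Kohlberg (1976): "The asymptotic theory of stochastic games," *Mathematics of Operations Research*, 1, 197–208.

Chen, B., and S. Takahashi (2012): "A folk theorem for repeated games with unequal discounting," *Games and Economic Behavior*, 76, 571–581.

Christiano, L., M. Eichenbaum, and S. Rebelo (2011): "When is the government spending multiplier large?" *Journal of Political Economy*, 119, 78–121.

Dal Bó, P. (2007): "Tacit collusion under interest rate fluctuations," *RAND Journal of Economics*, 38, 533–540.

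Dasgupta, A., and S. Ghosh (2022): "Self-accessibility and repeated games with asymmetric discounting," *Journal of Economic Theory*, 200, 105312.

Dutta, P. K. (1995): "A folk theorem for stochastic games," *Journal of Economic Theory*, 66, 1–32.

Fudenberg, D., and D. K. Levine (1994): "Efficiency and observability with long-run and short-run players," *Journal of Economic Theory*, 62, 103–135.

Fudenberg, D., D. K. Levine, and E. Maskin (1994): "The folk theorem with imperfect public information," *Econometrica*, 62, 997–1039.

Fudenberg, D., and Y. Yamamoto (2010): "Repeated games where the payoffs and monitoring structure are unknown," *Econometrica*, 78, 1673–1710.

Fudenberg, D., and Y. Yamamoto (2011): "The folk theorem for irreducible stochastic games with imperfect public monitoring," *Journal of Economic Theory*, 146, 1664–1683.

Hansen, L. P., and J. A. Scheinkman (2009): "Long-term risk: An operator approach," *Econometrica*, 77, 177–234.

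Hills, T. S., T. Nakata, and S. Schmidt (2019): "Effective lower bound risk," *European Economic Review*, 120, 103321.

Hörner, J., T. Sugaya, S. Takahashi, and N. Vieille (2011): "Recursive methods in discounted stochastic games: An algorithm for δ → 1 and a folk theorem," *Econometrica*, 79, 1277–1318.

Hörner, J., and S. Takahashi (2016): "How fast do equilibrium payoff sets converge in repeated games?" *Journal of Economic Theory*, 165, 332–359.

Kingman, J. F. C. (1961): "A convexity property of positive matrices," *Quarterly Journal of Mathematics*, 12, 283–284.

Krusell, P., and A. A. Smith (1998): "Income and wealth heterogeneity in the macroeconomy," *Journal of Political Economy*, 106, 867–896.

Lehrer, E., and A. Pauzner (1999): "Repeated games with differential time preferences," *Econometrica*, 67, 393–412.

Peng, C., J. Stachurski, and C.-H. Yeh (2026): "A general theory of dynamic programming under long run discount conditions," arXiv:2612.38181.

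Radner, R., R. Myerson, and E. Maskin (1986): "An example of a repeated partnership game with discounting and with uniformly inefficient equilibria," *Review of Economic Studies*, 53, 59–69.

Stachurski, J., and J. Zhang (2021): "Dynamic programming with state-dependent discounting," *Journal of Economic Theory*, 192, 105190.

Sugaya, T. (2015): "Characterizing the limit set of perfect and public equilibrium payoffs with unequal discounting," *Theoretical Economics*, 10, 691–717.
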